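\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\eps}{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{Large Deviations for the Gibbs Measures of\\ Convex Mixed $p$-Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs measure of a mean-field spin glass is a random point of a compact space, that of the probability measures on the unit ball of a Hilbert space up to isometry. We prove that this point satisfies a large deviation principle at speed $N$. The result holds at every positive temperature and every external field for the Sherrington-Kirkpatrick model, and more generally for Ising mixed $p$-spin models whose covariance function $\xi$ is nonlinear, convex on $[-1,1]$ and satisfies $\xi(2)<\infty$. The rate function is given by a variational formula of Parisi type. It depends on a measure only through its support, apart from the constraint of spin-flip symmetry when the model has it. It is finite only if the non-zero vectors of the support are linearly independent, up to the same symmetry. Thus the singularity of the limiting Gibbs measure persists in samples of exponentially small probability. We show that ultrametricity does not.
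\end{abstract}

\section{The Gibbs Measure of a Rare Sample}

Equip $\R^N$ with the inner product $u\cdot u'=\frac1N\sum_i u_iu'_i$ and its norm $\|\cdot\|$, so that $\Sigma_N=\{-1,1\}^N$ lies on the unit sphere. A mixed $p$-spin glass is the Gaussian field
$$H_N(u)=\sum_{p\geq1}\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}u_{i_1}\cdots u_{i_p},\qquad \|u\|\leq 1,$$
where the $g$'s are independent standard Gaussian variables. Its covariance is $N\xi(u\cdot u')$, with $\xi(q)=\sum_p\beta_p^2q^p$. We assume throughout that
\be
\xi(2)<\infty,\qquad \xi \text{ is convex on } [-1,1],\qquad \xi\text{ is not linear}.
\label{eq:A}
\ee
This covers the Sherrington-Kirkpatrick (SK) model $\xi(q)=\beta^2q^2/2$ and the pure even $p$-spin models at every $\beta>0$. It implies that $\beta_p\neq0$ for some even $p$. The Gibbs measure in a field $h\in\R$ is
\be
\mu_N(\sigma)=\frac1{Z_N}\exp\Big(H_N(\sigma)+h\sum_i\sigma_i\Big),\qquad\sigma\in\Sigma_N.
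\label{eq:gibbs}
\ee
We call the model {\it symmetric} if $\xi$ is even and $h=0$.

Arguin \cite{A} observed that, by the theorem of Dovbysh and Sudakov \cite{DS}, the measures \eqref{eq:gibbs} and their limits live in one compact space of random measures on a Hilbert ball. He proved that the limits satisfying the Ghirlanda-Guerra identities are singular, and asked whether a continuous part can occur. His stated model was the theory of lattice systems, where Gibbs states optimize a variational principle. That principle comes from a large deviation principle, which gives a cost to every translation-invariant state. The corresponding question for a spin glass is the following. Given a measure $\nu$ on the Hilbert ball, what is the probability that the disorder produces a Gibbs measure close to $\nu$?

Typical samples are now well understood. The Ghirlanda-Guerra identities imply ultrametricity \cite{PU}, and Aronow and Lopatto \cite{AL} proved that the Gibbs measure of an even model converges in law to a Ruelle Probability Cascade, up to spin flips. Ben Arous and Jagannath \cite{BJ} obtained the large deviations of the overlap in a typical sample. The rigorous works on rare samples that we know of start from a deviation of the free energy or of the ground state energy. They include Talagrand's formula for positive moments \cite{T}, its counterpart at zero temperature \cite{CGKLM}, and the description of upper deviations through TAP states by Boursier \cite{B} and Pei \cite{Pei}. Samples with atypical overlaps have been studied by the replica method \cite{BFM,R}.

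We answer the question above under \eqref{eq:A}, c.f. Theorem \ref{thm:main}. The probability is $e^{-NI(\nu)}$ in the sense of large deviations, where $I$ is built from the Parisi equation. The rate sees the positions of the states but not their weights, except that $\nu$ must be symmetric when the model is. It is infinite as soon as the non-zero states satisfy a linear relation not forced by that symmetry, c.f. Corollary \ref{cor:sing}. The space of \cite{A} plays the role that the space of graphons plays for random graphs in \cite{CV}.

The proof has three steps. We first compute the probability, averaged over the disorder, that $n$ replicas have a prescribed overlap matrix. This gives the upper bound. For the lower bound, we condition many replicas to look like a sample from $\nu$, and must show that the Gibbs measure then looks like $\nu$. An integration by parts shows that it has the right $p$-th moment whenever $\beta_p\neq0$. For the SK model this is only the second moment, which is far from determining a measure. The last step is to prove that TAP states are linearly independent even in exponentially rare samples. On a linearly independent set, one even moment determines the weights.

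Some natural questions remain. We do not determine the whole zero set of $I$, nor the whole set where it is finite, and we do not treat non-convex $\xi$.

Section \ref{sec:rate} defines the rate function, states the theorem and gives examples. Finitely many replicas are treated in Section \ref{sec:rep}. The linear independence, the proof of the theorem and the singularity are in Section \ref{sec:prop}.

\section{Gibbs Measure and Rate Function}
\label{sec:rate}
\subsection{Definitions}

Let $\cB$ be the unit ball of an infinite-dimensional separable Hilbert space, in which we embed $\R^N$ isometrically. For $v_1,\dots,v_n\in\cB$, put $Q(v_1,\dots,v_n)=(v_i\cdot v_j)_{i<j}$. We write $\nu^{(n)}$ for the $n$-fold product of a probability measure $\nu$ on $\cB$, and $\operatorname{supp}\nu$ for its support in the norm topology.

Let $\cE$ be the set of these measures up to isometry, with the topology of weak convergence of the law of $Q$ under $\nu^{(n)}$ for every $n$. This is the set of extreme points of the compact metrizable space $\mathcal M$ of \cite[Section 2.1]{A}. It is closed in $\mathcal M$, since extremality amounts to the independence of disjoint diagonal blocks of the overlap matrix. Hence $\cE$ is compact. The symmetric measures, those invariant under $v\mapsto-v$, form a closed subset because symmetrization is continuous. We regard $\mu_N$ as a random point of $\cE$. The law of the disorder is $\prob$, and the joint law of the disorder and of replicas $\sigma^1,\sigma^2,\dots$ sampled from $\mu_N$ is $\mathbf P$.

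Put $\theta(q)=q\xi'(q)-\xi(q)$. By convexity,
\be
0\leq D(a,b):=\xi(a)-a\xi'(b)+\theta(b)\leq C(a-b)^2,\qquad a,b\in[-1,1].
\label{eq:D}
\ee
We denote by $z,z_1,z_2,\dots$ and $\kappa$ independent centered Gaussian fields on $\cB$. The $z$'s have covariance $\xi'(v\cdot v')$ and $\kappa$ has covariance $\theta(v\cdot v')$.

Let $\cX$ be the compact set of distribution functions on $[0,1]$ with the $L^1$ distance. For $x\in\cX$, let $\Phi_x(q,y)$ solve the Parisi equation
$$\partial_q\Phi_x+\frac{\xi''(q)}2\big(\Phi_x''+x(q)(\Phi_x')^2\big)=0,\qquad \Phi_x(1,y)=\log 2\cosh y,$$
where primes on $\Phi$ are derivatives in $y$. Put $\Theta_x(q)=\frac12\int_q^1s\xi''(s)x(s)\,ds$. The function $\Phi$ is Lipschitz in $(x,q,y)$ \cite{G}.

We recall its representation by cascades \cite[Chapters 2 and 3]{PB}. Let $x$ be a step function with $x=0$ on $[0,r)$ and $x(1^-)<1$. Let $(W_\alpha)$ and $(q_{\alpha\alpha'})$ be the weights and overlaps of the Ruelle Probability Cascade (RPC) with parameter $x$, so that $q_{\alpha\alpha}=1$. Let $\hat z_i(\alpha)$ and $\hat\kappa(\alpha)$ be independent Gaussian fields with covariances $\xi'(q_{\alpha\alpha'})-\xi'(r)$ and $\theta(q_{\alpha\alpha'})-\theta(r)$. Then
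\be
\begin{aligned}
\E\log\sum_\alpha W_\alpha\prod_{i\leq M}2\cosh(c_i+\hat z_i(\alpha))&=\sum_{i\leq M}\Phi_x(r,c_i),\\
\E\log\sum_\alpha W_\alpha e^{\sqrt M\hat\kappa(\alpha)}&=M\Theta_x(r).
\end{aligned}
\label{eq:rpc}
\ee

\begin{lem}
\label{lem:phi}
For all $x$ and $q$, the function $\Phi'_x(q,\cdot)$ is an odd real-analytic bijection of $\R$ onto $(-1,1)$, and $0<\Phi''_x\leq1-(\Phi_x')^2$. Moreover, $\Phi'$ and $\Phi''$ are jointly continuous in $(x,q,y)$.
\end{lem}
\begin{proof}
For $x$ as above with $r=q$, \eqref{eq:rpc} reads $\Phi_x(q,y)=\E\log(A_+e^y+A_-e^{-y})$, where $A_\pm=\sum_\alpha W_\alpha e^{\pm\hat z_1(\alpha)}$. Thus $\Phi'_x(q,y)=\E\tanh(y+U)$ for the symmetric variable $U=\frac12\log(A_+/A_-)$. The means of $A_\pm$ and $1/A_\pm$ are at most $e^{\xi'(1)/2}$, so the laws of $U$ are tight. Since $\Phi_x(q,\cdot)$ depends only on $x$ restricted to $[q,1]$, the representation extends to every $x$ by approximation. It gives the first assertions. It also shows that $\Phi'_x(q,\cdot)$ is holomorphic and bounded by $1$ on $|\mathrm{Im}\,y|<\pi/4$. The continuity then follows from that of $\Phi$ and Montel's theorem.
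\end{proof}

We now construct the rate function. Fix $n$ and a probability measure $\rho$ on $\{-1,1\}^n$. For $t\in[-1,1]^n$ and $s\in\{-1,1\}^n$, set
$$h_t(s)=h+\sum_{l\leq n}\xi'(t_l)s_l,\qquad \vartheta(t)=\sum_{l\leq n}\theta(t_l).$$
A {\it trial measure} is a finitely supported positive measure $\pi(dt,dw,dx)$ of mass $n$ on $[-1,1]^n\times\cB\times\cX$. It describes a family of cascades with parameters $x$, rooted at vectors $w$. Define
\begin{align*}
\mathcal P_\rho(\pi)={}&\sum_s\rho(s)\log\E\exp\Big(-\int\Phi_x\big(\|w\|^2,h_t(s)+z(w)\big)\,d\pi\Big)\\
&+\int\Theta_x(\|w\|^2)\,d\pi-\frac12\iint\theta(w\cdot w')\,d\pi\,d\pi .
\end{align*}
For a finitely supported positive measure $\gamma$ of mass $n$ on $[-1,1]^n$, let $\Lambda(\rho,\gamma)$ be the supremum of $\mathcal P_\rho(\pi)$ over the trial measures with first marginal $\gamma$. Put
$$\mathcal L(\rho)=\inf_\gamma\Big\{\Lambda(\rho,\gamma)+\int\vartheta\,d\gamma\Big\}$$
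and, writing $\rho[\cdot]$ for the expectation under $\rho$,
$$\mathcal J(\rho)=\sum_s\rho(s)\log\rho(s)-\frac12\sum_{l,l'\leq n}\xi(\rho[s_ls_{l'}])-h\sum_{l\leq n}\rho[s_l]-\mathcal L(\rho).$$

\begin{df}
Let $J_n(Q)=\inf\{\mathcal J(\rho):\rho[s_ls_{l'}]=Q_{ll'}\text{ for } l<l'\}$, with $\inf\emptyset=\infty$. For $\nu\in\cE$, set $I(\nu)=\infty$ if the model is symmetric and $\nu$ is not. In all other cases, set
\be
I(\nu)=\sup_{n\geq2}\ \sup_{v_1,\dots,v_n\in\operatorname{supp}\nu}J_n\big(Q(v_1,\dots,v_n)\big),
\label{eq:I}
\ee
where the $v_l$ need not be distinct.
\end{df}

\begin{thm}
\label{thm:main}
Assume \eqref{eq:A} and let $h\in\R$. Then $I:\cE\to[0,\infty]$ is lower semicontinuous, and for every Borel set $A\subset\cE$,
$$-\inf_{A^\circ}I\leq\liminf_{N\to\infty}\frac1N\log\prob(\mu_N\in A)\leq\limsup_{N\to\infty}\frac1N\log\prob(\mu_N\in A)\leq-\inf_{\overline A}I .$$
\end{thm}

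The proof is completed in Section \ref{sec:proof}.

\subsection{Examples}
\subsubsection{The overlap distribution at given disorder}
Let $P_\nu$ be the law of $v_1\cdot v_2$ under $\nu^{(2)}$. The map $\nu\mapsto P_\nu$ is continuous, so the contraction principle gives the following.
\begin{cor}
Under \eqref{eq:A}, the random probability measure $P_{\mu_N}$ on $[-1,1]$ satisfies a large deviation principle at speed $N$ in the weak topology, with rate $P\mapsto\inf\{I(\nu):P_\nu=P\}$.
\end{cor}
The same applies to any continuous observable of finitely many overlaps, such as $\mu_N^{(2)}((\sigma^1\cdot\sigma^2)^2)$.

\subsubsection{Cascades and stochastic stability}
By the upper bound, $I$ vanishes on the support of every limit law of $\mu_N$. For even $\xi$, it therefore vanishes at almost every realization of the cascade identified in \cite{AL}, symmetrized when $h=0$.

By \eqref{eq:I}, multiplying $\nu$ by a positive density does not change $I(\nu)$, provided the density is even when the model is symmetric. Stochastic stability \cite{A,AC} says that a Gaussian reweighting preserves the law of the Gibbs measure. On the exponential scale, the invariance thus holds for each measure separately and for all such reweightings.

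\section{Large Deviations of Finitely Many Replicas}
\label{sec:rep}
The probability of $n$ given replicas contains the factor $Z_N^{-n}$, so we need negative moments. We compute them with Guerra's interpolation \cite{G} and the scheme of Aizenman, Sims and Starr \cite{ASS}. The perturbation that produces the Ghirlanda-Guerra identities is averaged {\it inside} the exponential. It then keeps its Gaussian law however the main disorder is biased.

\subsection{Perturbation and the Ghirlanda-Guerra Identities}
Let $g_0,g_1,g_2,\dots$ be independent Gaussian fields on $\Sigma_N$, with covariance $\sigma\cdot\sigma'$ for $g_0$ and $(\sigma\cdot\sigma')^p$ for $g_p$, $p\geq1$. Let $u=(u_p)$ be independent uniform variables on $[1,2]$. Put
$$V=s_1g_0+s_2\sum_{p\geq1}2^{-p}u_pg_p,\qquad s_1=N^{2/5},\quad s_2=N^{1/10}.$$
For a probability measure $G$ on $\Sigma_N$ with positive weights, let $G^V$ be the probability measure proportional to $e^VG$. We use two known results.

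First, for any sequence of non-random measures perturbed by the second term of $V$, the error in each Ghirlanda-Guerra identity for the average over $(g_p)_{p\geq1}$ tends to $0$ in $L^1(du)$ \cite[Theorem 3.2]{PB}. That theorem requires $s_2\to\infty$ and fluctuations $o(s_2^2)$ of the log-partition function. Here they are $O(s_2)$.

Second, a weakly exchangeable overlap matrix satisfying these identities has non-negative entries and is the RPC whose parameter is the distribution function of one overlap \cite{PU}, \cite[Chapter 2]{PB}.

\begin{lem}
\label{lem:dec}
Fix $M$ and $c\in\R^M$. There are $\eps_N\to0$ such that, for every $G$, some finitely supported probability measure $\pi_G$ on $\cB\times\cX$ satisfies
\begin{align*}
&\E\Big|\E_V\log G^V\Big(\prod_{i\leq M}2\cosh(c_i+z_i(\sigma))\Big)-\int\sum_{i\leq M}\Phi_x\big(\|w\|^2,c_i+z_i(w)\big)d\pi_G\Big|\leq\eps_N,\\
&\E\Big|\E_V\log G^V\big(e^{\sqrt M\kappa(\sigma)}\big)-\int\big(\sqrt M\kappa(w)+M\Theta_x(\|w\|^2)\big)d\pi_G\Big|\leq\eps_N .
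\end{align*}
\end{lem}

\begin{proof}
It suffices to treat an arbitrary sequence $G=G_N$. We may also drop the finiteness of the support, since $\pi_G$ can then be replaced by the empirical measure of a large sample. We prove the first bound. The second has the same proof, with the same $\pi_G$ and the second line of \eqref{eq:rpc}.

{\it Step 1: the root.} Let $\bar G=\E_VG^V$. Let $P$ be the projection on the top $k=\lfloor N^{1/20}\rfloor$ eigenvectors of the operator $\int\sigma\otimes\sigma\,d\bar G$. This operator has trace $1$, so the squares of its other eigenvalues add up to at most $1/k$. That is,
\be
\bar G^{(2)}\big((\sigma\cdot\sigma'-P\sigma\cdot P\sigma')^2\big)\leq1/k.
\label{eq:proj}
\ee
Let $G_0\propto e^{s_1g_0}G$ and $w=G_0(P\sigma)$. This vector depends on $g_0$ only. We claim that
\be
\E_VG^V(\|P\sigma-w\|)\leq Cks_2/\sqrt{s_1}\longrightarrow0.
\label{eq:pin}
\ee
Fix a unit vector $e$ and put $X=e\cdot\sigma-G_0(e\cdot\sigma)$. The function $\psi(\lambda)=\E\log G(e^{s_1g_0+\lambda e\cdot\sigma})$ is the convolution of a $1$-Lipschitz function with a Gaussian density of variance $s_1^2$. Hence $\psi''\leq1/s_1$, and
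$$\E\log G_0(e^{\lambda X})+\E\log G_0(e^{-\lambda X})=\psi(\lambda)+\psi(-\lambda)-2\psi(0)\leq\lambda^2/s_1.$$
Both logarithms are non-negative, so $\E\log G_0(e^{\lambda|X|})\leq\log2+\lambda^2/s_1$. By Gaussian integration by parts and Jensen's inequality, the mean relative entropy of $G^V$ with respect to $G_0$ is at most $Cs_2^2$. The entropy inequality gives $\lambda\,\E_VG^V(|X|)\leq Cs_2^2+\lambda^2/s_1$. Taking $\lambda=s_2\sqrt{s_1}$ and summing over an orthonormal basis of the range of $P$ proves \eqref{eq:pin}.

{\it Step 2: averaging the remaining field.} The field $z_i^\perp(\sigma)=z_i(\sigma)-z_i(P\sigma)$ is independent of the restriction of $z_i$ to the range of $P$. Its covariance is $K(\sigma,\sigma')=\xi'(\sigma\cdot\sigma')-\xi'(P\sigma\cdot P\sigma')$.

Write $F(\sigma)=\prod_i2\cosh(c_i+z_i(\sigma))$. Each moment of $F(\sigma)$ and of $1/G^V(F)$ over the fields $z_i$ is bounded uniformly in $\sigma$, $G$ and $V$. By the Gaussian Poincar\'e inequality, the mean of the variance of $\E_V\log G^V(F)$ over $z^\perp$ is at most
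$$M\,\E\,\E_{V,V'}\iint|K(\sigma,\sigma')|\frac{F(\sigma)F(\sigma')}{G^V(F)G^{V'}(F)}\,dG^V dG^{V'}\leq C\bar G^{(2)}(|K|),$$
where $V'$ is an independent copy of $V$. This tends to $0$ by \eqref{eq:proj}, so we may average over $z^\perp$. By \eqref{eq:pin}, the moment bounds and $|\log a-\log b|\leq|a-b|(1/a+1/b)$, we may then replace $z_i(P\sigma)$ by $z_i(w)$. Up to an error vanishing in $L^1$, $\E_V\log G^V(F)$ thus equals $\E_V\mathcal F\big(G^V,(c_i+z_i(w))_i\big)$, where
$$\mathcal F(G',b)=\E_{z^\perp}\log G'\Big(\prod_i2\cosh(b_i+z_i^\perp(\sigma))\Big),\qquad b\in\R^M.$$

{\it Step 3: the cascade.} Let $\E'$ be the average over $(g_p)_{p\geq1}$. Let $x$ be the distribution function of $\max(\sigma^1\cdot\sigma^2,0)$ under $\E'(G^V)^{(2)}$. We take for $\pi_G$ the law of $(w,x)$, which is a function of $(g_0,u)$. The function
$$d_N(b)=\E'\mathcal F(G^V,b)-\sum_i\Phi_x(\|w\|^2,b_i)$$
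is uniformly bounded and uniformly Lipschitz. Given $(g_0,u)$, the $z_i(w)$ have bounded variance. It is therefore enough to show that $d_N(b)\to0$ in probability for each $b$.

If this fails, then along a subsequence we can choose values of $(g_0,u)$ for which $d_N(b)$ stays away from $0$, while $\E'G^V(\|P\sigma-w\|)$ and the errors in the countably many Ghirlanda-Guerra identities for monomials tend to $0$. Along a further subsequence, $\|w\|^2\to r$, $x\to x_\infty$, and the overlap matrix converges in law to the RPC $(q_{ll'})$ with parameter $x_\infty$.

The matrix $(q_{ll'}-r)$ is positive semi-definite, as the limit of the Gram matrices of the $\sigma^l-P\sigma^l$. It follows that $x_\infty=0$ on $[0,r)$. Indeed, if $x_\infty(q)>0$, then for every $j$ the first $j$ replicas have all their overlaps at most $q$ with positive probability, which forces $r\leq q+1/j$.

The quantity $\mathcal F(G',b)$ is approximated, uniformly in $G'$, by replacing $G'$ with the empirical measure of many replicas and averaging over them. Hence $\E'\mathcal F$ is a continuous functional of the law of the array $(K(\sigma^l,\sigma^{l'}))$, c.f. \cite{AC} and \cite[Theorem 1.3]{PB}. This array converges to $(\xi'(q_{ll'})-\xi'(r))$. So do the covariance arrays in \eqref{eq:rpc}, for step functions converging to $x_\infty$ \cite[Proposition 2.7]{A}. Therefore $d_N(b)\to0$, a contradiction.
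\end{proof}

\subsection{Negative Moments}
Fix $\tau^1,\dots,\tau^n\in\Sigma_N$. Let $\rho_N$ be the empirical law of the columns $\tau_i=(\tau^l_i)_{l\leq n}$, and put
$$Z_t=\sum_\sigma\exp\Big(H_N(\sigma)+\sum_ih_t(\tau_i)\sigma_i\Big).$$

\begin{prop}
\label{prop:neg}
Let $T\subset[-1,1]^n$ be finite and let $\rho_N\to\rho$. Uniformly over the positive measures $\gamma$ of mass $n$ on $T$,
$$\Lambda_N(\gamma):=\frac1N\log\E\prod_{t\in T}Z_t^{-\gamma_t}\longrightarrow\Lambda(\rho,\gamma).$$
\end{prop}

\begin{proof}
The functions $\Lambda_N$ are convex on $\R^T$ and locally uniformly bounded, so pointwise convergence suffices.

We first record an interpolation formula. Consider finitely many systems with partition functions $\mathcal Z_j$, Gibbs measures $G_j$ and weights $b_j\geq0$ of sum $n$. The Hamiltonian of each system contains an outer Gaussian field, and these fields have cross-covariances $C_{jj'}$. All other randomness is called inner and is independent of them. It may include a further Gaussian field, which brings the total covariance in system $j$ to $C_j$. Put
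$$\mathcal A=\log\E\exp\Big(-\sum_jb_j\E_{\rm in}\log\mathcal Z_j\Big).$$
If the covariances depend affinely on a parameter, Gaussian integration by parts gives
\be
\begin{aligned}
2\dot{\mathcal A}=\tilde\E\Big[&\sum_{j,j'}b_jb_{j'}\,(\E_{\rm in}G_j\times\E_{\rm in}G_{j'})(\dot C_{jj'})\\
&+\sum_jb_j\,\E_{\rm in}G_j^{(2)}\big(\dot C_j(1,2)-\dot C_j(1,1)\big)\Big].
\end{aligned}
\label{eq:int}
\ee
Here $1,2$ label replicas, and $\tilde\E$ is the outer expectation tilted by the exponential in $\mathcal A$. In particular, changing the covariances uniformly by $\eps$ changes $\mathcal A$ by $O(\eps)$.

{\it Lower bound.} Let $\pi$ have first marginal $\gamma$ and atoms $(t_j,w_j,x_j)$ of masses $b_j$. By continuity, we may assume that $x_j$ is a step function as in \eqref{eq:rpc}, with $r=\|w_j\|^2$. System $j$ has configurations $(\sigma,\alpha)$, the cascade weights of parameter $x_j$, and the Hamiltonian
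\begin{multline*}
\sqrt\lambda\,\big(H_N(\sigma)+\sqrt N\kappa(w_j)+\sqrt N\hat\kappa(\alpha)\big)\\
+\sqrt{1-\lambda}\sum_i\big(z_i(w_j)+\hat z_i(\alpha)\big)\sigma_i+\sum_ih_{t_j}(\tau_i)\sigma_i .
\end{multline*}
The cascade and the fields $\hat z_i,\hat\kappa$ are inner. Then $\dot C_{jj'}=ND(\sigma\cdot\sigma',w_j\cdot w_{j'})$ and $\dot C_j=ND(\sigma\cdot\sigma',q_{\alpha\alpha'})$. Both are non-negative by \eqref{eq:D}, and the second vanishes on the diagonal. Hence $\mathcal A(1)\geq\mathcal A(0)$. By \eqref{eq:rpc}, $\mathcal A(0)/N$ is the first term of $\mathcal P_{\rho_N}(\pi)$, and
$$\mathcal A(1)/N=\Lambda_N(\gamma)-\int\Theta_x(\|w\|^2)\,d\pi+\frac12\iint\theta(w\cdot w')\,d\pi\,d\pi.$$
Thus $\Lambda_N(\gamma)\geq\mathcal P_{\rho_N}(\pi)$. This proves the lower bound and the finiteness of $\Lambda$.

{\it Upper bound.} Changing, adding or removing one column changes $N\Lambda_N$ by $O(1)$, and $\Lambda$ is Lipschitz in $\rho$. We may therefore assume that the columns are $M$-periodic with empirical law $\rho$ on a period, and that $M$ divides $N$. Let $Z_t^V$ be $Z_t$ with $V$ added to the Hamiltonian, and let
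$$\mathcal A_N=\log\E\exp\Big(-\sum_t\gamma_t\E_V\log Z_t^V\Big).$$
By Jensen's inequality, $0\leq\E_V\log Z_t^V-\log Z_t\leq Cs_1^2$. Hence $\mathcal A_N=N\Lambda_N(\gamma)+o(N)$.

Let $H'$ be a Gaussian field on $\Sigma_N$ with covariance $(N+M)\xi\big(\frac{N}{N+M}\sigma\cdot\sigma'\big)$. Up to $O(1/N)$, the field $H_{N+M}$ has the covariance of $H'(\sigma)+\sum_{i\leq M}\sigma_{N+i}z_i(\sigma)$, and $H_N$ has that of $H'+\sqrt M\kappa$. The covariances of $V$ at the two sizes differ by $O(s_1^2/N)=o(1)$. By \eqref{eq:int},
$$\mathcal A_{N+M}=\log\E\big[We^{-\sum\gamma_tX_t}\big]+o(1),\qquad \mathcal A_N=\log\E\big[We^{-\sum\gamma_tY_t}\big]+o(1).$$
Here $W$ is the exponential in $\mathcal A_N$ with $H'$ in place of $H_N$. If $G_t$ is the Gibbs measure of $H'$ in the field $h_t$, then
$$X_t=\E_V\log G_t^V\Big(\prod_{i\leq M}2\cosh(h_t(\tau_i)+z_i(\sigma))\Big),\qquad Y_t=\E_V\log G_t^V\big(e^{\sqrt M\kappa}\big).$$

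Fix $H'$. Let $\hat X_t,\hat Y_t$ be the approximations given by Lemma \ref{lem:dec}, and let $\pi=\sum_t\gamma_t\,\delta_t\times\pi_{G_t}$. Since the $z_i$ are independent and $\kappa$ is Gaussian,
$$\E_ze^{-\sum\gamma_t\hat X_t}=e^{M\mathcal P_\rho(\pi)}\,\E_\kappa e^{-\sum\gamma_t\hat Y_t}.$$
The last expectation is at least $e^{-Mn\theta(1)/2}$. The exponentials, with or without hats, have uniformly bounded second moments by Jensen's inequality. Removing the hats therefore changes each expectation by $O(\sqrt{\eps_N})$, uniformly in $H'$. It follows that
$$\E_ze^{-\sum\gamma_tX_t}\leq\big(e^{M\Lambda(\rho,\gamma)}+o(1)\big)\,\E_\kappa e^{-\sum\gamma_tY_t}.$$
Multiplying by $W$ and averaging gives $\mathcal A_{N+M}-\mathcal A_N\leq M\Lambda(\rho,\gamma)+o(1)$. Summing these increments ends the proof.
\end{proof}

\subsection{The Overlap Matrix}
\begin{prop}
\label{prop:rep}
Under $\mathbf P$, the matrix $Q(\sigma^1,\dots,\sigma^n)$ satisfies a large deviation principle at speed $N$ with rate function $J_n$.
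\end{prop}
\begin{proof}
By the Cameron-Martin formula,
\be
\mathbf P(\sigma^l=\tau^l,\ l\leq n)=\exp\Big(\frac N2\sum_{l,l'}\xi(\tau^l\cdot\tau^{l'})+h\sum_{l,i}\tau_i^l\Big)\,\E\tilde Z^{-n},
\label{eq:plant}
\ee
where $\tilde Z$ is $Z_N$ with $N\sum_l\xi(\sigma\cdot\tau^l)$ added to the Hamiltonian. Put $f_t=\log Z_t-N\vartheta(t)$. By \eqref{eq:D}, $\log\tilde Z\geq f_t$ for every $t$. If $T$ is a finite $\delta$-net of $[-1,1]^n$, then also
$$\log\tilde Z\leq\max_{t\in T}f_t+CN\delta^2+\log|T|.$$
The first bound and Proposition \ref{prop:neg} give $\limsup\frac1N\log\E\tilde Z^{-n}\leq\mathcal L(\rho)$ when $\rho_N\to\rho$.

For the converse, let $\gamma$ minimize $\E e^{-\sum\gamma_tf_t}$ among the positive measures of mass $n$ on $T$. Let $\tilde\E$ be the expectation tilted by $e^{-\sum\gamma_tf_t}$. By optimality, $\gamma$ charges only the $t$ that maximize $\tilde\E f_t$. Each $f_t$ is a convex $\sqrt{N\xi(1)}$-Lipschitz function of a standard Gaussian vector. The tilt is thus log-concave, and the Brascamp-Lieb inequality \cite{BL} bounds the tilted variance of $f_t$ by $N\xi(1)$. By Jensen's inequality,
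$$\log\frac{\E e^{-n\max_tf_t}}{\E e^{-\sum\gamma_tf_t}}\geq n\Big(\max_t\tilde\E f_t-\tilde\E\max_tf_t\Big)\geq-n\sqrt{|T|N\xi(1)}.$$
Apply Proposition \ref{prop:neg} and let $\delta\to0$. We get $\frac1N\log\E\tilde Z^{-n}\to\mathcal L(\rho)$. In particular, $\mathcal L$ is finite, and it is Lipschitz like $\Lambda$.

By \eqref{eq:plant} and Stirling's formula, the empirical law of the columns of $n$ replicas satisfies a large deviation principle with the continuous rate $\mathcal J$. The contraction principle concludes.
\end{proof}

\section{Properties of the Gibbs Measure of a Rare Sample}
\label{sec:prop}

\subsection{States and the TAP Equations}
We describe states by the generalized TAP free energy of Chen, Panchenko and Subag \cite{CPS}, which builds on \cite{S}. It is used for upper deviations of the free energy in \cite{B,Pei}. For a random variable $\sm$ in $[-1,1]$ with $\E\sm^2=q$, put
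$$\Phi_x^*(q,a)=\inf_y\big(\Phi_x(q,y)-ay\big),\qquad \cT(\sm,x)=\E\Phi_x^*(q,\sm)-\Theta_x(q),$$
and $\cT(\sm)=\min_x\cT(\sm,x)$. The function $\Phi^*$ is continuous on $a\in[-1,1]$ and uniformly Lipschitz in $(x,q)$. Hence $\cT(\sm,x)$ is jointly continuous in $x$ and the law of $\sm$. For $m\in[-1,1]^N$, we evaluate $\cT$ at the empirical law of the coordinates and set
$$F_N(m)=\frac1N\Big(H_N(m)+h\sum_im_i\Big)+\cT(m),\qquad\Delta_N(m)=\max F_N-F_N(m).$$

Let $B_L(m,\eps)$ be the set of $(\sigma^1,\dots,\sigma^L)$ for which all $\sigma^l\cdot m$, and all $\sigma^l\cdot\sigma^{l'}$ with $l\neq l'$, differ from $\|m\|^2$ by less than $\eps$. On this set,
\be
\Big\|\frac1L\sum_l\sigma^l-m\Big\|^2\leq3\eps+\frac1L.
\label{eq:bar}
\ee
By \cite[Theorem 1]{CPS}, for any $K,\delta>0$, if $\eps$ is small enough and $L$ is large enough, then for large $N$, with probability at least $1-e^{-KN}$,
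\be
\sup_{m\in[-1,1]^N}\Big|F_N(m)-\frac1N\log Z_N-\frac1{NL}\log\mu_N^{(L)}\big(B_L(m,\eps)\big)\Big|\leq\delta.
\label{eq:cps}
\ee
We have included the terms linear in $\sigma$ by means of \eqref{eq:bar}. It is essential for us that $K$ is arbitrary. On the event \eqref{eq:cps}, for every $m$,
\be
\Delta_N(m)\leq2\delta-\frac1{NL}\log\mu_N^{(L)}\big(B_L(m,\eps)\big).
\label{eq:gap}
\ee

Fix $K$. Let $\mathcal R_N$ be the event that $\nabla H_N=(\partial_iH_N)_i$ is bounded by $C_K$ and is $C_K$-Lipschitz on the unit ball, for the norm $\|\cdot\|$. For $C_K$ large, $\prob(\mathcal R_N^c)\leq e^{-(K+1)N}$. Indeed, the Euclidean injective norm of the Gaussian tensor of order $p$ has mean at most $p\sqrt N$ and is $1$-Lipschitz in the entries, and $\sum_pp^3|\beta_p|<\infty$.

The next lemma is a form of the generalized TAP equations of \cite{CPS} for approximate maximizers.

\begin{lem}
\label{lem:tap}
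Along a sequence of sizes, take realizations in $\mathcal R_N$ and vectors $m$ with $\Delta_N(m)\to0$. Suppose that the empirical law of $(m_i,\partial_iH_N(m)+h)$ converges to the law of $(\sm,\sy)$. Then almost surely $|\sm|<1$ and $\sy=f(\sm)$, for an odd real-analytic function $f$ on $(-1,1)$ with $f'(a)\geq1/(1-a^2)$.
\end{lem}
\begin{proof}
Let $b(a,y)$ be bounded and continuous, and let $\eta>0$ be such that $|a+\eta b|\leq1$ whenever $|a|\leq 1$. Move each coordinate of $m$ by $\eta b$. Taylor's formula and $\Delta_N(m)\to0$ give in the limit
\be
\cT(\sm+\eta b)-\cT(\sm)\leq-\eta\,\E[\sy b]+C\eta^2,\qquad b=b(\sm,\sy).
\label{eq:var}
\ee
Let $\Psi_x(q,\cdot)$ be the inverse of $\Phi_x'(q,\cdot)$, so that $\partial_a\Phi_x^*=-\Psi_x$. By Lemma \ref{lem:phi}, $\Psi_x(q,\cdot)$ is odd and analytic, with derivative at least $1/(1-a^2)$. For $b=-a$, the left side of \eqref{eq:var} is therefore at least
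$$\eta\,\prob(|\sm|=1)\operatorname{artanh}(1-\eta)-C\eta.$$
Letting $\eta\to0$ shows that $|\sm|<1$ almost surely.

Now let $b$ vanish for $|a|$ near $1$. Put $q=\E\sm^2$ and $q_\eta=\E(\sm+\eta b)^2$. For $|a|<1$ and almost every $s$, the Parisi equation gives
$$\partial_s\big(\Phi^*_x(s,a)-\Theta_x(s)\big)=-\frac{\xi''(s)}2\Big(\Phi_x''\big(s,\Psi_x(s,a)\big)+x(s)(a^2-s)\Big).$$
Take $a=\sm+\eta b$, average, and integrate from $q$ to $q_\eta$. The term containing $x(s)$ contributes $O(\eta^2)$. Hence, uniformly in $x$ by continuity and compactness,
\be
\cT(\sm+\eta b,x)-\cT(\sm,x)=-\eta\,\E[f_x(\sm)b]+o(\eta),
\label{eq:der}
\ee
where
$$f_x(a)=\Psi_x(q,a)+a\,\xi''(q)\,\E\Phi''_x\big(q,\Psi_x(q,\sm)\big).$$

By Auffinger and Chen \cite[Theorem 4]{AuC}, $\Phi_x(q,y)$ is jointly convex in $(x,y)$, strictly so between two functions $x$ that differ on $[q,1]$. The infimum defining $\Phi^*_x(q,\sm)$ is attained, so $\cT(\sm,\cdot)$ has the same strict convexity. All its minimizers thus agree on $[q,1]$ and give the same function $f=f_x$.

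Let $x_\eta$ minimize $\cT(\sm+\eta b,\cdot)$. Its limit points as $\eta\to0$ minimize $\cT(\sm,\cdot)$. The left side of \eqref{eq:var} is at least that of \eqref{eq:der} at $x_\eta$. Therefore $\E[(\sy-f(\sm))b]\leq0$. This holds for both $b$ and $-b$, so $\sy=f(\sm)$.
\end{proof}

\subsection{Linear Independence of the States}
\begin{df}
A subset of $\cB$ is {\em free} if its non-zero elements are linearly independent. If the model is symmetric, we first discard one element from each antipodal pair $\{v,-v\}$ that it contains.
\end{df}

Fix $K$ and $k$. For $m=(m^1,\dots,m^k)$ with $m^j\in[-1,1]^N$, put $y_i^j=\partial_iH_N(m^j)+h$. Let $\Gamma_N(m)$ be the empirical law over $i$ of $(m_i^j,y_i^j)_{j\leq k}$. On $\mathcal R_N$, it belongs to the weakly compact space of laws of $(\sm_j,\sy_j)_{j\leq k}$ with $|\sm_j|\leq1$ and $\E\sy_j^2\leq(C_K+|h|)^2$. Call such a law {\it negligible} if it has an open neighborhood $U$ such that, for large $N$,
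\be
\prob\big(\mathcal R_N\text{ holds and }\Gamma_N(m)\in U\text{ for some }m\big)\leq e^{-(K+1)N}.
\label{eq:negl}
\ee
The following first-moment bound is a discrete version of the Kac-Rice argument.

\begin{lem}
\label{lem:count}
Let $\Gamma$ be such a law and let $S\subset\{1,\dots,k\}$ be non-empty. Suppose that under $\Gamma$:
\begin{enumerate}
\item $\sy_j=f_j(\sm_j)$ for $j\in S$, with $f_j$ as in Lemma \ref{lem:tap};
\item the matrix $(\xi'(\E\sm_i\sm_j))_{i,j\in S}$ is invertible;
\item $(\sm_j)_{j\in S}$ is carried by a Lebesgue-null set.
\end{enumerate}
Then $\Gamma$ is negligible.
\end{lem}
\begin{proof}
We keep only the indices in $S$ and put $d=|S|$. Each $f_j$ is a diffeomorphism onto $\R$ with $1$-Lipschitz inverse. Hence $(\sy_j)$ belongs with probability more than $1/2$ to a compact null set $Y\subset\R^d$. Write $Y^\eps$ for its $\eps$-neighborhood. The constants below do not depend on $\eps$ or $N$.

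Fix a small $\eps$. If $U$ is a small enough neighborhood of $\Gamma$, then $\Gamma_N(m)\in U$ implies that
$$\|m^j-f_j^{-1}(y^j)\|\leq\eps,\qquad|m^i\cdot m^j-\E\sm_i\sm_j|\leq\eps,$$
and that at least half of the points $y_i=(y_i^j)_j$ are in $Y^\eps$. Round each $y_i$ to $\tilde y_i\in\eps\Z^d$, and put $\tilde m^j=f_j^{-1}(\tilde y^j)$ coordinatewise. On $\mathcal R_N$,
\be
\big\|\nabla H_N(\tilde m^j)+h\mathbf 1-\tilde y^j\big\|\leq C\eps,\qquad j\in S.
\label{eq:approx}
\ee

Fix a possible value of $\tilde y$. It determines $\tilde m$. Choose $N-d$ Euclidean-orthonormal directions orthogonal to all the $\tilde m^j$. The components of $(\nabla H_N(\tilde m^j))_j$ in these directions are independent Gaussian vectors of covariance $(\xi'(\tilde m^i\cdot\tilde m^j))$. This matrix is uniformly invertible for small $\eps$. So \eqref{eq:approx} has probability at most $C^N\eps^{d(N-d)}$.

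To count the values of $\tilde y$, note that their disjoint cubes of side $\eps$ lie in the set of $y\in(\R^d)^N$ with $\sum_i|y_i|^2\leq CN$ and with at least half of the $y_i$ in $Y^{C\eps}$. Inserting the factor $e^{CN-\sum|y_i|^2}\geq1$ and summing over the choices of this half, we bound the volume of that set by $C^N\mathrm{Leb}(Y^{C\eps})^{N/2}$. The probability in \eqref{eq:negl} is thus at most
$$C^N\,\mathrm{Leb}(Y^{C\eps})^{N/2}\,\eps^{-d^2}.$$
Since $\mathrm{Leb}(Y^{C\eps})\to0$ as $\eps\to0$, the lemma follows.
\end{proof}

\begin{prop}
\label{prop:free}
For all $K$ and $k$, there are events $\Omega_N$, with $\prob(\Omega_N^c)\leq e^{-KN}$ for large $N$, that have the following property. Along any sequence of sizes, take realizations in $\Omega_N$ and vectors $m^1,\dots,m^k\in[-1,1]^N$ such that
$$\Delta_N(m^j)\to0,\qquad m^i\cdot m^j\to v_i\cdot v_j\qquad(i,j\leq k)$$
for some $v_1,\dots,v_k\in\cB$. Then the set $\{v_1,\dots,v_k\}$ is free.
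\end{prop}
\begin{proof}
Cover the negligible laws by countably many open sets $U_1,U_2,\dots$ satisfying \eqref{eq:negl}. Let $\Omega_N$ be the event that $\mathcal R_N$ holds and that no $\Gamma_N(m)$ lies in $U_1\cup\dots\cup U_{i_N}$. If $i_N\to\infty$ slowly enough, $\Omega_N$ has the required probability. In the situation of the statement, pass to a subsequence along which $\Gamma_N(m)\to\Gamma$. Then $\Gamma$ is not negligible, $\E\sm_i\sm_j=v_i\cdot v_j$, and $\sy_j=f_j(\sm_j)$ by Lemma \ref{lem:tap}.

Suppose that the set is not free. It then contains a minimal dependent family $(v_j)_{j\in S}$ of distinct non-zero vectors, which is not an antipodal pair if the model is symmetric. Write $|S|=d+1\geq2$ and $\sum_Sc_jv_j=0$, with all $c_j\neq0$. Then $\sum_Sc_j\sm_j=0$ almost surely. By Lemma \ref{lem:count}, the matrix $(\xi'(v_i\cdot v_j))_{i,j\in S}$ must be singular. So there is $c'\neq0$ with
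\be
\sum_{j\in S}c'_j\,v_j^{\otimes(p-1)}=0\qquad\text{whenever }\beta_p\neq0.
\label{eq:tensor}
\ee
Every proper subfamily is linearly independent, and so are its tensor powers of any order $p-1\geq1$. Hence all $c'_j$ are non-zero, and the matrix $(\xi'(v_i\cdot v_j))$ of every proper subfamily is invertible.

By the polar decomposition, there are $u^j\in\R^N$ with $u^i\cdot u^j=v_i\cdot v_j$ and $\|u^j-m^j\|\to0$. The gradient of the term of degree $p$ of $H_N(u)$ is linear in $u^{\otimes(p-1)}$. Thus $\sum_Sc_j'\nabla H_N(u^j)=0$ by \eqref{eq:tensor}. Since $\nabla H_N$ is Lipschitz, $\sum_Sc'_j(\sy_j-h)=0$ almost surely. In other words, $(\sm_j)_{j\in S}$ lies in the zero set of the analytic function
$$\Xi(a)=\sum_{j\in S}c'_j\big(f_j(a_j)-h\big)\quad\text{on}\quad\mathcal D=\Big\{a\in(-1,1)^S:\sum_{j\in S}c_ja_j=0\Big\}.$$
The polytope $\mathcal D$ is convex, and any $d$ coordinates parametrize it. If $\Xi$ did not vanish identically, its zero set would be null. Lemma \ref{lem:count}, applied to $d$ of the indices, would then make $\Gamma$ negligible. Hence $\Xi\equiv0$.

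Now $|f_j(a)|\to\infty$ as $|a|\to1$. At a point in the relative interior of a facet of $\mathcal D$, at least two coordinates must therefore have modulus $1$, say $a_i$ and $a_j$. They are then constant on the facet. The facet spans the hyperplane $\sum c_ja_j=0$ linearly, because its affine hull avoids $0$. So $a_i=a_j$ or $a_i=-a_j$ on the whole hyperplane. This forces $S=\{i,j\}$ and, the vectors being distinct, $v_i=-v_j$.

Equation \eqref{eq:tensor} now reads $c'_i+(-1)^{p-1}c'_j=0$ whenever $\beta_p\neq0$. Some even $p$ is present, so $c'_i=c'_j$ and $\xi$ is even. Finally, $\Xi(0)=0$ gives $h=0$. Thus the model is symmetric and the family is an antipodal pair, a contradiction.
\end{proof}

\subsection{From the Replicas to the Gibbs Measure}
\label{sec:proof}
Write $M_p(\nu)=\int v^{\otimes p}\,\nu(dv)$, and use the Hilbert norm on tensors. The next lemma rests on the integration by parts behind the Ghirlanda-Guerra identities. It needs no concentration of the energy, and so applies on rare events.

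\begin{lem}
\label{lem:post}
Let $A$ be an event depending only on $\sigma^1,\dots,\sigma^n$, with $\mathbf P(A)\geq e^{-KN}$. Let $\hat\mu=\frac1n\sum_{l\leq n}\delta_{\sigma^l}$. Then
$$\sum_p\beta_p^2\,\mathbf E\big[\|M_p(\mu_N)-M_p(\hat\mu)\|^2\,\big|\,A\big]\leq\frac{\xi(1)+2\sqrt{2\xi(1)(K+2\log2)}}n.$$
\end{lem}
\begin{proof}
Put $[\nu,\nu']=\iint\xi(v\cdot v')\,d\nu\,d\nu'$. The left side is $\mathbf E\big[[\mu_N-\hat\mu,\mu_N-\hat\mu]\,\big|\,A\big]$. Gaussian integration by parts, with $n$ and with $n+1$ replicas, gives
\begin{align*}
N^{-1}\mathbf E[\hat\mu(H_N)\,|\,A]&=\mathbf E\big[n[\hat\mu,\hat\mu]-n[\hat\mu,\mu_N]\,\big|\,A\big],\\
N^{-1}\mathbf E[\mu_N(H_N)\,|\,A]&=\mathbf E\big[n[\hat\mu,\mu_N]+\xi(1)-(n+1)[\mu_N,\mu_N]\,\big|\,A\big].
\end{align*}
Subtract, and use $[\mu_N,\mu_N]\geq0$. Then $n$ times the left side of the lemma is at most $\xi(1)+\frac2N\mathbf E[\max_\sigma|H_N(\sigma)|\,|\,A]$. By Jensen's inequality, for every $\lambda>0$,
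$$\lambda\,\mathbf E\big[\max_\sigma|H_N(\sigma)|\,\big|\,A\big]\leq\log\big(2^{N+1}e^{\lambda^2N\xi(1)/2}e^{KN}\big).$$
It remains to optimize over $\lambda$.
\end{proof}

From now on, $p$ is a fixed even integer with $\beta_p\neq0$.

\begin{lem}
\label{lem:plant}
Let $\nu=\sum_{j\leq k}\nu_j\delta_{v_j}$, with $\nu_j>0$ and $I(\nu)<\infty$. For a suitable sequence $\delta_N\to0$, let $E_N$ be the event that there exist $m^1,\dots,m^k\in[-1,1]^N$ such that
\be
\max_{i,j}|m^i\cdot m^j-v_i\cdot v_j|+\max_j\Delta_N(m^j)+\Big\|M_p(\mu_N)-\sum_j\nu_j(m^j)^{\otimes p}\Big\|\leq\delta_N.
\label{eq:EN}
\ee
Then $\prob(E_N)\geq e^{-NI(\nu)-o(N)}$.
\end{lem}
\begin{proof}
Split $n$ replicas into groups of sizes $n_j\sim\nu_jn$. Let $A$ be the event that $|\sigma^l\cdot\sigma^{l'}-v_i\cdot v_j|<1/n$ whenever $l\neq l'$ belong to groups $i$ and $j$. By Proposition \ref{prop:rep} and \eqref{eq:I}, $\mathbf P(A)\geq e^{-NI(\nu)-o(N)}$ for each $n$. This remains true if $n=n(N)\to\infty$ slowly enough. Let $m^j$ be the barycenter of group $j$. It suffices to show that the three terms of \eqref{eq:EN} tend to $0$ in probability under $\mathbf P(\cdot\,|\,A)$.

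On $A$, the first term tends to $0$. So does $\|M_p(\hat\mu)-\sum_j\nu_j(m^j)^{\otimes p}\|$, as one sees by expanding the square. Lemma \ref{lem:post} then takes care of the third term.

For the second term, fix $\delta>0$ and $K>I(\nu)$, and choose $\eps,L$ as in \eqref{eq:cps}. On $A$, for large $n$, any $L$ distinct replicas of group $j$ form an element of $B_L(m^j,\eps)$. The barycenter has at most $(n+1)^N$ possible values, and the replicas are independent given the disorder. Therefore
$$\mathbf P\Big(A,\ \mu_N^{(L)}\big(B_L(m^j,\eps)\big)<e^{-\delta NL}\Big)\leq(n+1)^Ne^{-\delta NL\lfloor n_j/L\rfloor}=o(\mathbf P(A)).$$
By \eqref{eq:gap}, $\Delta_N(m^j)\leq3\delta$ with conditional probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it Upper bound and semicontinuity.} Let $I(\nu)>c$. Since $\cE$ is compact, it suffices to find a neighborhood $U$ of $\nu$ on which $I>c$, and such that $\prob(\mu_N\in U)\leq e^{-cN}$ for large $N$. If the model is symmetric and $\nu$ is not, take the set of non-symmetric measures.

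Otherwise, $J_n(Q(v_1,\dots,v_n))>c$ for some $v_l\in\operatorname{supp}\nu$. This matrix has an open neighborhood $O$ with $\inf_{\overline O}J_n>c$, and $\alpha=\nu^{(n)}(Q\in O)$ is positive. The set $U=\{\nu':\nu'^{(n)}(Q\in O)>\alpha/2\}$ is open, and $I>c$ on it. By Markov's inequality, $\prob(\mu_N\in U)\leq\frac2\alpha\mathbf P(Q\in O)$. Proposition \ref{prop:rep} concludes.

{\it Lower bound.} Let $I(\nu)<\infty$. We must show that every neighborhood of $\nu$ has probability at least $e^{-NI(\nu)-o(N)}$. The measure $\nu$ is a limit of finitely supported measures on $\operatorname{supp}\nu$, symmetric if $\nu$ is. Their rates are at most $I(\nu)$. We may thus assume that $\nu=\sum_{j\leq k}\nu_j\delta_{v_j}$.

Take $K>I(\nu)$, the events $E_N$ of Lemma \ref{lem:plant}, and the events $\Omega_N$ of Proposition \ref{prop:free} for $k+1$ vectors. By a diagonal argument, after removing from $\Omega_N$ an event of probability at most $e^{-KN}$, we may assume the following. For each $\delta=1,\frac12,\frac13,\dots$, there are $\eps,L$ such that \eqref{eq:gap} holds on $\Omega_N$ for all large $N$. We have
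$$\prob(E_N\cap\Omega_N)\geq e^{-NI(\nu)-o(N)}.$$
It suffices to prove that $\mu_N\to\nu$ along every sequence of realizations in $E_N\cap\Omega_N$. Fix such a sequence, with vectors $m^j$ as in \eqref{eq:EN}.

By Proposition \ref{prop:free}, $\operatorname{supp}\nu$ is free. Relabel so that $v_1,\dots,v_d$ are its non-zero elements, with one from each antipodal pair if the model is symmetric. They form a basis of a subspace $\mathcal V$, possibly $\{0\}$. Let $P$ be the projection on the span of $m^1,\dots,m^d$. There are isometries $\iota$ from this span onto $\mathcal V$ such that $\iota Pm^j\to v_j$ and $\|m^j-Pm^j\|\to0$ for all $j\leq k$. Applying $(1-P)^{\otimes p}$ in the last term of \eqref{eq:EN} gives
\be
\mu_N^{(2)}\big((\sigma\cdot\sigma'-P\sigma\cdot P\sigma')^p\big)\longrightarrow0.
\label{eq:dust}
\ee
Take any subsequence along which the law of $\iota P\sigma$ under $\mu_N$ converges weakly to a measure $\nu'$ on the unit ball of $\mathcal V$. Since $p$ is even, \eqref{eq:dust} shows that $\mu_N\to\nu'$ in $\cE$. By \eqref{eq:EN}, $M_p(\nu')=M_p(\nu)$. We show that $\nu'=\nu$.

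Let $v\in\operatorname{supp}\nu'$. Replicas whose projections are near $\iota^{-1}v$ have positive limiting weight. By \eqref{eq:dust}, it follows that
$$\liminf\mu_N^{(L)}\big(B_L(\iota^{-1}v,\eps)\big)>0\qquad\text{for all }L,\eps.$$
In particular these sets are non-empty. By \eqref{eq:bar}, there are $m^0\in[-1,1]^N$ with $\|m^0-\iota^{-1}v\|\to0$. The same positivity then holds for $B_L(m^0,\eps)$, and \eqref{eq:gap} gives $\Delta_N(m^0)\to0$. By Proposition \ref{prop:free}, the set $\{v\}\cup\operatorname{supp}\nu$ is free. Since $v\in\mathcal V$, either $v=0$ or $v\in\operatorname{supp}\nu$.

The tensors $v_1^{\otimes p},\dots,v_d^{\otimes p}$ are linearly independent. If the model is not symmetric, the identity $M_p(\nu')=M_p(\nu)$ therefore gives $\nu'\{v_j\}=\nu\{v_j\}$ for $j\leq d$. If it is symmetric, the identity gives equal masses to each pair $\{v_j,-v_j\}$, and both measures are symmetric. In both cases the remaining mass sits at $0$. Hence $\nu'=\nu$.
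\end{proof}

\subsection{Singularity of the Gibbs Measure}
In \cite[Corollary 3.6]{A}, singularity with respect to finite-dimensional Lebesgue measures is deduced from the Ghirlanda-Guerra identities. A stronger property holds for every measure of finite rate.

\begin{cor}
\label{cor:sing}
Assume \eqref{eq:A}. If $I(\nu)<\infty$, then $\operatorname{supp}\nu$ is free. In particular, a subspace of dimension $d$ contains at most $d+1$ points of $\operatorname{supp}\nu$, or $2d+1$ if the model is symmetric.

Consequently, if $\nu$ has a non-zero continuous part on some finite-dimensional subspace, then for every $K$ it has a neighborhood $U$ such that $\prob(\mu_N\in U)\leq e^{-KN}$ for large $N$.
\end{cor}
\begin{proof}
Every finite subset of $\operatorname{supp}\nu$ lies in the support of a finitely supported measure of rate at most $I(\nu)$. Such a support is free by Lemma \ref{lem:plant} and Proposition \ref{prop:free}. The last assertion is the upper bound of Theorem \ref{thm:main} at a point of infinite rate.
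\end{proof}

The corollary is not a consequence of ultrametricity, which can be broken at finite cost in each of our models.

\begin{prop}
Assume \eqref{eq:A}. There is a measure of finite rate whose support contains three vectors for which $|v_1\cdot v_2|$, $|v_1\cdot v_3|$ and $|v_2\cdot v_3|$ are distinct.
\end{prop}
\begin{proof}
Choose $\rho$ with full support on $\{-1,1\}^3$ such that the three numbers $|\rho[s_is_j]|$, $i<j$, are distinct. Choose $\tau^1,\tau^2,\tau^3\in\Sigma_N$ with $\rho_N\to\rho$. Let $A$ be the event that each $\tau^j$ is taken by a prescribed third of $n$ replicas. By Jensen's inequality, $\mathbf P(A)\geq e^{-CnN}$. By Lemma \ref{lem:post}, with probability at least $\frac12e^{-CnN}$,
\be
\Big\|M_p(\mu_N)-\frac13\sum_j(\tau^j)^{\otimes p}\Big\|\leq Cn^{-1/4}.
\label{eq:three}
\ee
Let $P$ be the projection on the span of the $\tau^j$. The function $\|P\sigma\|^p$ is a linear form of bounded norm in $\sigma^{\otimes p}$. Thus \eqref{eq:three} gives $\mu_N(\|P\sigma\|^p)\geq1-Cn^{-1/4}$, and $\mu_N$ is concentrated near this span.

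If $|\sum_jc_js_j|=1$ for all $s\in\{-1,1\}^3$, then $c$ is a signed coordinate vector. By compactness and the full support of $\rho$, a configuration near the span is therefore near some $\pm\tau^j$. By \eqref{eq:three}, the three neighborhoods of the pairs $\pm\tau^j$ have weights close to $1/3$.

Fix a small $\delta$. For $n$ and $N$ large, \eqref{eq:three} thus places $\mu_N$ in the closed set of measures $\nu$ such that
$$\nu^{(3)}\Big(\big||v_i\cdot v_j|-|\rho[s_is_j]|\big|\leq\delta\ \text{ for all }i<j\Big)\geq4^{-3}.$$
By the upper bound of Theorem \ref{thm:main}, this set contains a measure of finite rate.
\end{proof}

\end{document}
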